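# The Power of Approximate Price Updating in Combinatorial Prediction Markets with Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Xia characterized the securities for which an LMSR market can update a decomposable Bayesian network exactly, and suggested two approximations for the others. We determine how much approximation can gain, for decomposable networks on the market's own variables whose initial conditional prices are bounded away from zero.

We construct a market that a network of width $d$ tracks with KL error $2^{-\Omega(d)}$ through every sequence of trades in its securities. Yet one of these securities is essentially uncorrelated with every security that can be updated exactly on a network of width $o(d^2)$. For a trade of fixed size this gap is the largest possible: a security with KL error $\epsilon$ at width $d$ is within $O(\sqrt\epsilon)$ of one that can be updated exactly at width $O(d^2)$, whatever the number of variables.

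We also compare the two approximations on a fixed network. KL projection can have error $2^{-\Omega(d)}$ while every structure-preserving formula misprices the payoff on 49% of the outcomes. This rate is optimal too: for a trade of fixed size with error below $2^{-Cd}$, rounding to the nearest such formula is within a constant factor of the best update.

## 1 Introduction

A combinatorial prediction market lets agents bet on logical combinations of many uncertain variables. Under the *logarithmic market scoring rule (LMSR)* [8], the prices form a probability distribution over the outcomes, and a purchase reweights the outcomes on which the security pays. There are exponentially many outcomes, and computing prices is #P-hard [4].

One remedy is to store the prices in a Bayesian network. Chen, Goel, and Pennock [5] did so for tournaments. Pennock and Xia [14] treated all decomposable networks and characterized the *structure-preserving* securities, whose trades never force a change of graph. Sun et al. [16] and Laskey et al. [12] developed this approach into working market makers. Its cost is exponential in the *width* of the network, which is the size of its largest clique.

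For the remaining securities, Pennock and Xia suggested two approximations. *Rounding* replaces the security by the nearest structure-preserving one. *Projection* replaces a distribution by the nearest one, in KL divergence, that the network can represent (see also [16, Section 6]). They gave no error bounds. They asked whether better approximations exist, and whether some set of securities that are not structure preserving can nevertheless be traded without leaving the network.

This leaves open how far their characterization can be extended by tolerating a small error. Perhaps every security that can be updated accurately is a slight perturbation of one that can be updated exactly. Perhaps, instead, approximation allows far narrower networks.

**Our contribution.** We give two examples and show that both are optimal up to constants. Throughout, networks are decomposable and have no auxiliary variables, and the initial conditional prices are bounded below by a constant.

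1. *Approximation can reduce the width from $\Omega(d^2)$ to $d$* (Theorem 1). The error is exponentially small in $d$ and does not accumulate, however much the market's securities are traded. The initial conditional prices may all lie in $[0.49,0.51]$. With $n$ variables, the approximate network has polynomial size. An exact network needs size $n^{\Omega(\log n)}$, even if we choose a new graph and alter the security on an event of probability $0.49$.
2. *On a fixed network, projection can be exponentially accurate while rounding fails* (Theorem 2). This happens from uniform prices.
3. *Neither gap can be increased for a trade of fixed size* (Theorems 3 and 4). Below error $2^{-Cd}$, rounding is optimal up to a constant factor. At every error level, width $O(d^2)$ suffices to update a nearby security exactly. Neither bound depends on $n$.

The closest mathematical results are the theorems of Friedgut, Kalai, and Naor [7] and of Kindler and Safra [11], and their extensions [9, 10, 15]. They describe Boolean functions that are nearly of low degree or nearly sums of independent terms. At uniform prices, Theorem 3 is essentially a case of the Kindler–Safra theorem, but market prices are generally correlated. We credit borrowed ideas where we use them.

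## 2 Preliminaries

### 2.1 LMSR-based Markets

Let $\mathcal V$ be a set of $n$ variables with finite domains of size at least two. An outcome $x$ is a valuation of $\mathcal V$, and $x_S$ is its restriction to $S\subseteq\mathcal V$. A *security* is a $\{0,1\}$-valued function of the outcome. Its representation as a formula plays no role here.

LMSR prices form a strictly positive distribution $P$. If the liquidity parameter is $b$, then selling $\Delta b$ shares of $F$ changes the prices to
$$P_{\Delta F}(x)\propto P(x)e^{\Delta F(x)}.$$
We write $\mathrm{KL}(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$, and TV for total variation distance.

### 2.2 Decomposable Networks

A DAG $G$ on $\mathcal V$ is *decomposable* if the parent set $\mathrm{Pa}(k)$ of every variable $k$ is a clique. The *family* of $k$ is $\mathrm{Fa}(k)=\mathrm{Pa}(k)\cup\{k\}$. Every clique is contained in a family.

A distribution is *$G$-compatible* if it is a product of conditional probability tables (CPTs) on $G$. It is *$\gamma$-bounded* if, in addition, every CPT entry is at least $\gamma$. In that case any valuation of any $s$ variables has probability at least $\gamma^s$, by the chain rule in topological order.

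Fix a topological order, and attach each variable to the last of its parents, if it has any. This gives the *elimination forest* of $G$. Let $T_k$ be the subtree rooted at $k$. If $j$ is attached to $k$, then $\mathrm{Pa}(j)\subseteq\mathrm{Fa}(k)$. By induction, all parents of a variable are its ancestors in the forest, and
$$\mathrm{Pa}(j)\subseteq T_k\cup\mathrm{Pa}(k)\quad\text{for all }j\in T_k.\tag{1}$$
In particular, all neighbors of $T_k$ in $G$ lie in $\mathrm{Pa}(k)$. Two variables are *incomparable* if neither is an ancestor of the other in the forest.

### 2.3 Exact and Approximate Updating

A security $F$ is *structure preserving* for $G$ if $P_{\Delta F}$ is $G$-compatible for every $\Delta$ and every $G$-compatible price distribution $P$.

A positive distribution is compatible with a decomposable $G$ exactly when its logarithm is a sum of functions of cliques [13]. Hence *$F$ is structure preserving if and only if it is a sum of functions of cliques*. This restates the characterization in [14].

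**Definition 1** For a decomposable DAG $G$, let
$$\mathrm{err}_G(\bar P)=\min\{\mathrm{KL}(\bar P\|Q):Q\text{ is }G\text{-compatible}\},$$
$$\mathrm{dist}_G(F,P)=\min\{P(F\ne F'):F'\text{ is structure preserving for }G\}.$$

The first minimum is attained by the *projection* of $\bar P$, whose CPTs are the conditional probabilities of $\bar P$ [6]. No method that keeps the graph $G$ can do better. When $P$ is uniform and $\Delta=1$, the projection of $P_{\Delta F}$ is the update proposed in [14, Section 6].

## 3 Clique Partitions and Contest Markets

In this section, we prove a limitation of structure-preserving securities and introduce a class of markets that can be updated accurately. A *clique event* fixes the values of the variables in one clique, possibly empty.

**Lemma 1** *Suppose that at each outcome $x$ some variables of a decomposable DAG are active, subject to three conditions:*

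- *whether $k$ is active depends only on $x_{\mathrm{Pa}(k)}$;*
- *the forest ancestors of an active variable are active;*
- *no two incomparable variables are both active.*

*Then either no variable is ever active, or every outcome has a lowest active variable $k$, and the pairs $(k,x_{\mathrm{Fa}(k)})$ partition the outcomes into clique events.*

**Proof:** The active variables form a path starting at a root. Whether a root is active does not depend on $x$. The path ends at $k$ when $k$ is active and none of its forest children is, and this is decided by $x_{\mathrm{Fa}(k)}$. □

**Lemma 2** *Let $F$ be structure preserving for a decomposable DAG.*

*(a) The outcomes can be partitioned into clique events, on each of which $F$ is constant.*

*(b) $F$ cannot depend on two childless variables that have disjoint parent sets.*

**Proof:** Write $F=\sum_jf_j(x_{\mathrm{Fa}(j)})$ and $\phi_k=\sum_{j\in T_k}f_j$. By (1), $\phi_k$ depends only on $T_k\cup\mathrm{Pa}(k)$. Also, $F-\phi_k$ does not depend on $T_k$.

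Call $k$ active at $x$ if some change of $x$ inside $T_k$ changes $F$. The first two conditions of Lemma 1 hold. So does the third, because a sum of two nonconstant functions of disjoint variables takes at least three values.

If nothing is active, $F$ is constant. Otherwise, let $k$ be the lowest active variable and fix $x_{\mathrm{Pa}(k)}$. Then $\phi_k$ is nonconstant, so $F-\phi_k$ is constant by the same three-values argument. After we also fix $x_k$, the function $\phi_k$ is constant, since no forest child of $k$ is active. This proves (a).

For (b), two such variables are incomparable. If $F$ depended on both, we could set their parents to make both active. □

**Definition 2** A *contest market* consists of the following.

- *Base variables* $Y$, with a decomposable DAG and a compatible positive distribution.
- Events $A_1,\dots,A_N$, each determined by a clique of base variables.
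- Childless binary *coins* $Z_1,\dots,Z_N$. The parents of $Z_i$ are the clique that determines $A_i$. Under the initial prices $P$, the coins are fair and independent of each other and of $Y$.
- A *winner* $I=I(Y)\in\{1,\dots,N\}$.

The securities of the market are all events determined by the pair $(I,Z_I)$.

The event $A_i$ is meant to be local evidence that $i$ has won. Let $D$ be the number of $i$ for which exactly one of the events $A_i$ and $[I=i]$ holds.

After any sequence of trades, the prices have the form $\bar P\propto P\cdot W(I,Z_I)$, with positive weights $W(i,z)$.

**Lemma 3** *Suppose that $\mathbb E_P[D\mid I=i]\le\rho$ for all $i$, where $0<\rho\le1/2$. Let $Q_Y$ be any compatible distribution on the base variables. For all weights $W$, it extends to a distribution $Q$ compatible with the whole network such that*
$$\mathrm{KL}(\bar P\|Q)\le\mathrm{KL}(\bar P_Y\|Q_Y)+2\rho+\rho\ln(2/\rho).$$

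**Proof:** Let $t_i(z)\propto W(i,z)$. Under $\bar P$ and given $Y$, the coins are independent, $Z_I$ has law $t_I$, and the others are fair. The law of $Y$ given $I$ is the same under $\bar P$ as under $P$, so $\mathbb E_{\bar P}D\le\rho$.

In $Q$, give $Z_i$ the law $(1-\rho)t_i+\rho/2$ when $A_i$ holds, and make it fair otherwise. Given $Y$, the divergence is a sum over coins. Each coin counted by $D$ contributes at most $\ln(2/\rho)$. If $A_I$ holds, then $Z_I$ contributes at most $-\ln(1-\rho)\le2\rho$. The remaining coins contribute zero. The chain rule completes the proof. □

## 4 A Quadratic Gap between Approximate and Exact Updating

We now prove the main theorem of the paper.

**Theorem 1** *For every $\gamma\in(0,1/2)$ there is $c>0$ such that the following holds for all large $d$. There is a contest market on $2^{\Theta(d)}$ binary variables, with a decomposable DAG $G$ of width at most $d$ and $\gamma$-bounded initial prices $P$, such that:*

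*(a) after every sequence of trades in its securities, the prices $\bar P$ satisfy $\mathrm{err}_G(\bar P)\le2^{-cd}$;*

*(b) the security $F=Z_I$ satisfies $\mathrm{dist}_H(F,P)\ge\frac12-2^{-cd}$ for every decomposable DAG $H$ of width at most $cd^2$ on the same variables.*

The idea is to pass a flag down a binary tree of depth $\Theta(d)$. Each node encodes its flag in $\Theta(d)$ bits, a constant fraction of which must be read to learn anything. An approximate update can trust the flag at a leaf. A structure-preserving security must remain Boolean even on the unlikely outcomes with many flags, and this forces a single clique to read $\Omega(d)$ nodes.

**Proof:** Let $\beta=\frac12-\gamma$, $m=\lfloor d/3\rfloor$, and $\zeta=e^{-\beta^2m/4}$. Implicit constants depend on $\gamma$.

*Encoding a flag.* We use the standard construction of locally indistinguishable distributions from a linear code (see [3] for this notion). Choose a binary matrix with $\lfloor\beta^2m/4\rfloor$ rows and $m$ columns in which every $r$ columns are linearly independent. A greedy choice of columns succeeds if $\sum_{i<r}\binom mi<2^{\lfloor\beta^2m/4\rfloor}$, so we can take $r=\Omega(m)$. Let $\mathcal C$ be the row space.

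Let $\mu_0$ be uniform on $\{0,1\}^m$. Let $\mu_1$ be the law of a uniform word of $\mathcal C$ after each bit is flipped independently with probability $\gamma$. Any $r$ coordinates are uniform under both distributions.

Call a string *flagged* if it is within Hamming distance $(1-\beta)m/2$ of $\mathcal C$. By Hoeffding's inequality, a sample of $\mu_1$ is unflagged with probability at most $e^{-\beta^2m/2}\le\zeta$. A sample of $\mu_0$ is flagged with probability at most $|\mathcal C|e^{-\beta^2m/2}\le\zeta$.

*The market.* Take a complete binary tree of depth $L=\lfloor\beta^2m/16\rfloor$, with $N=2^L$ leaves. Then
$$N^3\zeta\le e^{-\beta^2m/16}.\tag{2}$$
Each node $v$ other than the root carries a block $Y_v$ of $m$ bits. A node is flagged if its block is flagged, and the root is always flagged.

For a positive distribution $\pi$ on the leaves, define a distribution $B_\pi$ on the blocks from the top down.

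- If $v$ is flagged, choose a child with probability proportional to the $\pi$-mass below it. Draw that child's block from $\mu_1$ and its sibling's block from $\mu_0$.
- If $v$ is unflagged, draw both blocks from $\mu_0$.

Order the $2m$ bits of the two children of $v$. The parents of each bit are the earlier ones and the bits of $Y_v$. This DAG is decomposable, has width at most $3m$, and represents every $B_\pi$. Given $Y_v$, the $2m$ bits are a random string with independent $\gamma$-noise added, since uniform strings also have this form. Thus $B_\pi$ is $\gamma$-bounded.

The initial base distribution is $B_\pi$ with $\pi$ uniform. Let $A_i$ be the event that leaf $i$ is flagged. Let $I$ be the first flagged leaf, or $1$ if there is none. Including the coins, there are $n$ variables with $N\le n\le3mN$.

*An ideal process.* For a leaf $\ell$, let $\mu^\ell$ draw the blocks independently, from $\mu_1$ along the path to $\ell$ and from $\mu_0$ elsewhere. Drawing $\ell\sim\pi$ and then $Y\sim\mu^\ell$ is the process above, with "on the path" in place of "flagged."

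Run the two processes with common randomness. Except with probability $\xi=2N\zeta$, the flagged nodes of the ideal process are exactly those on the path. In that case the two processes agree, $I=\ell$, and $D=0$.

*Part (a).* For large $d$, the coupling gives $P(I=i)\ge1/N-\xi\ge1/(2N)$. Since $D\le N$, Lemma 3 applies with $\rho=2N^2\xi$.

Given the weights $W$, let $\pi_i\propto W(i,0)+W(i,1)$. Then $\bar P_Y$ is the normalization of the measure
$$\sum_i\pi_i\,N\,P(Y=\cdot\,,\,I=i).$$
By the coupling, each $N\,P(Y=\cdot\,,I=i)$ is within $2N\xi$ of $\mu^i$ in $\ell_1$. Normalizing at most doubles the $\ell_1$ distance, so $\mathrm{TV}(\bar P_Y,\sum_i\pi_i\mu^i)\le2N\xi$. The coupling for $\pi$ now gives $\mathrm{TV}(\bar P_Y,B_\pi)\le3N\xi$.

For $p>q>0$ we have $p\ln(p/q)\le(p-q)(1+\ln(p/q))$. Since $B_\pi\ge\gamma^n$ everywhere,
$$\mathrm{KL}(\bar P_Y\|B_\pi)\le3N\xi\,(1+n\ln(1/\gamma))=O(mN^3\zeta).$$
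Lemma 3 and (2) prove (a).

*Part (b).* Let $F'$ be structure preserving for a decomposable DAG of width $w\le rL/2$. By Lemma 2(a), the outcomes are partitioned into subcubes $R$, each fixing at most $w$ variables, on which $F'$ is constant.

Let $\nu$ draw all blocks independently from $(\mu_0+\mu_1)/2$. Extend $\nu$ and each $\mu^\ell$ by fair coins. A block in which $R$ fixes at most $r$ bits contributes the same factor to $\mu^\ell(R)$ as to $\nu(R)$. There are at most $w/r$ other blocks, and each contributes at most twice as much. Therefore
$$\mu^\ell(R)\le2^{w/r}\nu(R).$$
In the ideal process with $\ell$ uniform, the probability that the subcube containing the outcome fixes $Z_\ell$ is
$$\frac1N\sum_R\ \sum_{\ell:\,R\text{ fixes }Z_\ell}\mu^\ell(R)\le\frac{w2^{w/r}}N\sum_R\nu(R)\le rL\,2^{-L/2}.$$
Given $\ell$ and a subcube that does not fix $Z_\ell$, this coin is fair and $F'$ is constant. Transferring to $P$ by the coupling,
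$$P(F\ne F')\ge\tfrac12-rL\,2^{-L/2}-\xi.$$
Since $r,L=\Theta(d)$, this proves (b). □

The approximation in (a) is explicit. The market maker stores the $2N$ weights and computes the CPTs from them in $2^{O(d)}=n^{O(1)}$ arithmetic operations. In contrast, a network of width above $cd^2$ has a CPT with $n^{\Omega(\log n)}$ entries. Theorem 1 thus gives an approximate version of the set of securities sought in [14], although our set is designed for the purpose.

## 5 Projection versus Rounding on a Fixed Network

In this section, we keep the graph fixed and start from uniform prices. The example uses the cycles of a random map on a wrapped layered graph. Benjamini, Schramm, and Wilson [1] used such cycles to construct functions that can be evaluated with every bit unlikely to be read.

**Theorem 2** *For every $\alpha>0$ there is $c>0$ such that the following holds for all large $d$. There is a contest market on binary variables, with a decomposable DAG $G$ of width at most $d$ and uniform initial prices $P$, such that:*

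*(a) after every sequence of trades in its securities, $\mathrm{err}_G(\bar P)\le2^{-cd}$;*

*(b) the security $F=Z_I$ satisfies $\mathrm{dist}_G(F,P)\ge\frac12-\alpha$.*

**Proof:** Fix a power of two $m\ge2$ with $1/(2m)\le\alpha$, and let $L=\lfloor d/(m\log_2m)\rfloor$. The base variables form one clique. They encode maps $f_1,\dots,f_L:\mathbb Z_m\to\mathbb Z_m$, using $\log_2m$ bits for each value $f_j(v)$.

The contestants are the sequences $a\in\mathbb Z_m^L$. Put $a_{L+1}=a_1$, and let $A_a$ be the event that $f_j(a_j)=a_{j+1}$ for all $j$. The parents of $Z_a$ are the bits of these $L$ values. The width is at most $d$.

Let $\Phi=f_L\circ\cdots\circ f_1$. The winner is the sequence with $a_1=\Phi(0)$ and $a_{j+1}=f_j(a_j)$ for $j<L$.

The events $A_a$ that hold correspond to the fixed points of $\Phi$. So $D\le m+1$ always, and $D=0$ when $\Phi$ is constant. Two distinct points have distinct images under $\Phi$ with probability $(1-1/m)^L$. Hence $\mathbb ED\le m^2e^{-L/m}$.

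Relabel each layer by a permutation of $\mathbb Z_m$, fixing $0$ in the first layer. This preserves $P$ and $D$ and relabels the winner accordingly. The contestants fall into two orbits, $a_1=0$ and $a_1\ne0$. Since $\Phi(0)$ is uniform, the winner lies in these orbits with probabilities $1/m$ and $1-1/m$. It follows that $I$ is uniform on $\mathbb Z_m^L$, and that
$$\mathbb E[D\mid I=a]\le m^3e^{-L/m}\quad\text{for all }a.$$
The base DAG is complete, so we may take $Q_Y=\bar P_Y$ in Lemma 3. This proves (a).

For (b), group the contestants into classes $\{a+(s,\dots,s):s\in\mathbb Z_m\}$. The $m$ coins of a class have pairwise disjoint parent sets. By Lemma 2(b), a structure-preserving $F'$ depends on at most one coin of each class. With probability at least $1-1/m$, the winner's coin is one that $F'$ ignores. Given this event, $F'\ne F$ with probability $1/2$. □

## 6 Limits of Approximate Price Updating

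We now show that both examples are optimal up to constants. In this section $\gamma\in(0,1/2]$ and $\Delta\ne0$ are fixed. The notation $\lesssim$ and $O(\cdot)$ hides constants that depend only on them.

Let $G$ be decomposable of width $d$, let $P$ be $\gamma$-bounded on $G$, and let $F$ be any security. Put $\bar P=P_{\Delta F}$ and $\epsilon=\mathrm{err}_G(\bar P)$, and let $Q$ be the projection of $\bar P$.

Let $\lambda=e^{|\Delta|}$. A trade of size $\Delta$ changes every probability, and every conditional probability, by a factor of at most $\lambda$. In particular, $Q$ is $(\gamma/\lambda)$-bounded.

### 6.1 Two Lemmas

**Lemma 4** *Let $F'$ be any security, $P'=P_{\Delta F'}$, and $\delta=P(F\ne F')$. Then*
$$\mathrm{KL}(\bar P\|P')\lesssim\delta,\qquad\mathrm{KL}(P'\|Q)\lesssim\epsilon+\delta,\qquad P\big(|\ln(Q/\bar P)|\ge|\Delta|/3\big)\lesssim\epsilon.$$

**Proof:** Let $\varphi(s)=e^s-1-s\ge0$. For positive distributions, $\mathrm{KL}(P_1\|P_2)=\mathbb E_{P_1}\varphi(\ln(P_2/P_1))$. The third claim follows from Markov's inequality.

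Comparing normalizing constants gives
$$a:=\ln(\bar P/P')=\Delta(F-F')+O(\delta).\tag{3}$$
Thus $|a|\lesssim1$ and $\mathbb E_Pa^2\lesssim\delta$. For bounded $a$ and all real $s$, we have $\varphi(-a)\lesssim a^2$ and $\varphi(s+a)\lesssim\varphi(s)+a^2$. Take $s=\ln(Q/\bar P)$ and average. □

For $B\subseteq\mathcal V$, let $P_B$ and $Q_B$ be the conditional laws of $B$ given all other variables. Define
$$\sigma(B)=-2\ln\sum_{x_B}\sqrt{P_B(x_B)Q_B(x_B)}.$$
This quantity depends only on the values of the neighbors of $B$. By Jensen's inequality, $0\le\sigma(B)\le\mathrm{KL}(P_B\|Q_B)$.

Let $h=\sqrt{\bar P/P}$ and $g=\sqrt{Q/P}$. Then $\mathbb E_P(h-g)^2=2-2\sum_x\sqrt{\bar PQ}\le\epsilon$. The function $h$ is a constant multiple of $e^{\Delta F/2}$ and lies in $[1/\lambda,\lambda]$.

A *splitting* at $S\subseteq\mathcal V$ is a partition of $\mathcal V\setminus S$ into parts $B_i$ with no edges between different parts. Given $x_S$, the parts are independent under both $P$ and $Q$. The *excess* of the splitting is
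$$\chi=\sum_i\sigma(B_i)-\max_i\sigma(B_i).$$
The next lemma is a multiplicative analogue of the results of [9, 15]. As in [15], the proof reduces to two groups of parts.

**Lemma 5** *Fix a splitting at $S$ and a valuation $x_S$. Let $\eta=\mathbb E_P[(h-g)^2\mid x_S]$ and $\sigma=\sum_i\sigma(B_i)$. Then*

*(a) $\min(\chi,1)\lesssim\sqrt\eta$;*

*(b) $\min_{z\in\{0,1\}}P(F\ne z\mid x_S)\lesssim\min(\sigma,1)+\eta$.*

**Proof:** All probabilities and $L_2$ norms refer to $P(\cdot\mid x_S)$. We have $g=\|g\|\prod_iu_i$, where the factors $u_i=\sqrt{Q_{B_i}/P_{B_i}}$ are independent, $\mathbb Eu_i^2=1$, and $(\mathbb Eu_i)^2=e^{-\sigma(B_i)}$.

For (b), this gives $\mathrm{Var}\,g=\|g\|^2(1-e^{-\sigma})$. Since $\|g\|\le\lambda+\sqrt\eta$, the standard deviation of $h$ is at most $\lambda\sqrt{\min(\sigma,1)}+2\sqrt\eta$. The left side of (b) is at most $2\,\mathrm{Var}\,F\lesssim\mathrm{Var}\,h$.

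For (a), let $\theta=\min(\chi/2,1)$. We show that $\theta^2\lesssim\eta$. We may assume $\eta\le\theta/(100\lambda^2)$, so that $\|g\|\ge0.9/\lambda$.

Sort the parts by decreasing $\sigma(B_i)$ and deal them alternately into two groups. Each group has total at least $\theta$. Let $U$ and $V$ be the values of the two groups, and let $U'$ be an independent copy of $U$. Then
$$\|g(U,V)-g(U',V)\|^2\ge2\|g\|^2(1-e^{-\theta})\ge\theta\|g\|^2.$$
Hence $\|h(U,V)-h(U',V)\|\ge0.7\sqrt\theta/\lambda$. So resampling $U$ changes $F$ with probability $\gtrsim\theta$, and the same holds for $V$.

Take three independent copies of each group and form the $3\times3$ matrix $F_{ij}=F(U_i,V_j)$. The events $F_{11}\ne F_{21}$ and $F_{32}\ne F_{33}$ are independent, so both occur with probability $\gtrsim\theta^2$. When they do, the matrix is not a row function plus a column function, since it would then take three values. Thus some $2\times2$ submatrix has a nonzero alternating sum.

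The corresponding alternating sum of $\ln h$ has absolute value at least $|\Delta|/2$, while that of $\ln g$ is zero. One of the nine entries therefore has $|\ln g-\ln h|\ge|\Delta|/8$, and so $|g-h|\gtrsim1$. By Markov's inequality, this has probability $\lesssim\eta$. □

### 6.2 Rounding Is Optimal below an Exponential Threshold

**Theorem 3** *There is $C=C(\gamma,\Delta)$ with the following property. Let $P$ be $\gamma$-bounded on a decomposable DAG $G$ of width $d$, and suppose that $\epsilon=\mathrm{err}_G(P_{\Delta F})\le2^{-Cd}$. Then $\mathrm{dist}_G(F,P)\le C\epsilon$. Moreover, any $F'$ attaining this distance satisfies $\mathrm{KL}(P_{\Delta F}\|P_{\Delta F'})\le C\epsilon$.*

**Proof:** If $\epsilon=0$, then $F$ is a sum of functions of cliques, so assume $\epsilon>0$. We first obtain a weak bound and then improve it by concentration, a strategy familiar from [7, 10, 11].

*A weak bound.* Let $\theta=C_1\gamma^{-d}\sqrt\epsilon$ for a large constant $C_1$. We have $\theta\le1$ if $C$ is large enough. If $|S|\le2d$, then every valuation of $S$ has $\eta\le\epsilon\gamma^{-2d}$. By Lemma 5(a),
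$$\chi<\theta\quad\text{for every splitting at a set of at most }2d\text{ variables, at every valuation.}\tag{4}$$

Call $k$ active at $x$ if some valuation of $T_k$, with $x$ kept elsewhere, makes $\sigma(T_j)\ge\theta$ for some $j\in T_k$. By (1), this depends only on $x_{\mathrm{Pa}(k)}$. It clearly passes to ancestors.

Suppose that two incomparable variables are active. Combining their valuations gives an outcome with $\sigma(T_j),\sigma(T_{j'})\ge\theta$ for incomparable $j,j'$. The splitting at $\mathrm{Pa}(j)\cup\mathrm{Pa}(j')$ into $T_j$, $T_{j'}$, and the rest contradicts (4). So Lemma 1 applies.

Let $k$ be the lowest active variable at $x$, with witness $j$, and put $O=\mathcal V\setminus(T_k\cup\mathrm{Pa}(k))$. At the witnessing outcome, split at $\mathrm{Pa}(k)\cup\mathrm{Pa}(j)$ into $T_j$, $O$, and the rest. By (4), $\sigma(O)<\theta$. The same holds at $x$, because $\sigma(O)$ depends only on $\mathrm{Pa}(k)$.

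Now split at $\mathrm{Fa}(k)$ into $O$ and the subtrees of the forest children of $k$. At $x$, every part has $\sigma<\theta$, so the total is below $2\theta$ by (4). By Lemma 5(b), $F$ is constant on this clique event up to conditional probability $O(\theta)$. If no variable is ever active, the same argument applies with $S=\emptyset$ and the trees of the forest as parts.

Let $F'$ take the more likely value of $F$ on each event of the partition. It is a sum of indicators of clique events, so it is structure preserving. Its distance satisfies $\delta:=P(F\ne F')\lesssim\gamma^{-d}\sqrt\epsilon$.

*A linear bound.* Both $P'=P_{\Delta F'}$ and $Q$ are $(\gamma/\lambda)$-bounded on $G$. Let $\Lambda=(\lambda/\gamma)^d$. Write $\ln(P'/Q)=\sum_kt_k$, where $t_k$ is the log ratio of the CPT entries at $k$. Let $\kappa_k=\mathbb E_{P'}t_k$. By Lemma 4, $\kappa:=\sum_k\kappa_k\lesssim\epsilon+\delta$.

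At each valuation of $\mathrm{Pa}(k)$, the divergence between the two CPT rows is at most $\Lambda\kappa_k$. So the conditional mean of $t_k$ given the earlier variables lies in $[0,\Lambda\kappa_k]$. Pinsker's inequality and the lower bound on the entries give $t_k^2\le\Lambda^3\kappa_k$.

For large $C$ we have $\Lambda\kappa\le|\Delta|/6$. The Azuma–Hoeffding inequality then yields
$$P'\big(|\ln(P'/Q)|\ge|\Delta|/3\big)\le2\exp\!\Big(-\frac{\Delta^2}{72\Lambda^3\kappa}\Big)\lesssim\Lambda^6\kappa^2.$$
By (3), $F\ne F'$ implies $|\ln(\bar P/P')|\ge2|\Delta|/3$. In that case one of $|\ln(P'/Q)|$ and $|\ln(Q/\bar P)|$ is at least $|\Delta|/3$. By Lemma 4,
$$\delta\lesssim\epsilon+\Lambda^6(\epsilon+\delta)^2.$$
By the weak bound, a large $C$ makes $\Lambda^6(\epsilon+\delta)$ smaller than any prescribed constant. Hence $\delta\lesssim\epsilon$. The last claim of the theorem follows from Lemma 4. □

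### 6.3 Quadratic Width Suffices

**Theorem 4** *There is $C=C(\gamma,\Delta)$ with the following property. Let $P$ be $\gamma$-bounded on a decomposable DAG $G$ of width $d$, and let $\epsilon=\mathrm{err}_G(P_{\Delta F})$. Then there is a decomposable DAG $H$ of width at most $Cd^2$, containing every edge of $G$ up to direction, such that $\mathrm{dist}_H(F,P)\le C\sqrt\epsilon$.*

Every clique of $G$ is a clique of $H$, so the current prices are also $H$-compatible.

**Proof:** If $\epsilon\ge1$ or Theorem 3 applies, take $H=G$. We may therefore assume $2^{-O(d)}\le\epsilon<1$.

*Step 1: $F$ is close to a function of $2^{O(d)}$ variables.* Let $\kappa_k$ now be the $P$-average divergence between the CPT rows of $P$ and $Q$ at $k$. Lemma 4 with $F'=0$ gives $\sum_k\kappa_k=\mathrm{KL}(P\|Q)\lesssim1$. Put $p=\gamma^{2d}\sqrt\epsilon$.

Mark variables of the elimination forest from the bottom up. The *piece* of $k$ consists of $k$ and everything reached by descending from it through unmarked variables. Mark $k$ if its piece has total $\kappa$-weight above $p$, or if at least two marked variables hang directly below its piece.

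The pieces of marked variables are disjoint, so there are $O(1/p)$ marks of the first kind. In the forest induced on the marked variables, all leaves are of the first kind, and each mark of the second kind has at least two children. So there are $O(1/p)$ marks in total. Let $J$ be the union of their families. Then $|J|\le2^{O(d)}$.

Let $K$ be a connected component of unmarked variables in the forest, with top variable $k$. Its weight is at most $p$, and $\mathrm{Pa}(k)\subseteq J$. At most one marked variable $z$ hangs directly below $K$. By (1), a variable of $K$ with a $G$-child outside $K$ belongs to $\mathrm{Pa}(z)$. In particular, $K\cap J\subseteq\mathrm{Pa}(z)$, and $K\cap J$ is empty if there is no such $z$.

Thus the sets $K\setminus J$ form a splitting at $J$. The neighbors of $K\setminus J$ lie in $\mathrm{Pa}(k)\cup(K\cap J)$, which has at most $2d$ variables.

The law $P_{K\setminus J}$ is the product of the CPTs in $K$, conditioned on $K\cap J$, and likewise for $Q$. By the chain rule,
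$$\mathbb E_P\,\mathrm{KL}(P_{K\setminus J}\|Q_{K\setminus J})\le\sum_{j\in K}\kappa_j\le p.$$
Each valuation of the neighbors has probability at least $\gamma^{2d}$. Hence $\sigma(K\setminus J)\le\sqrt\epsilon$ at every outcome.

The total over all parts is therefore at most $\chi+\sqrt\epsilon$. Let $F_1$ be the more likely value of $F$ given $x_J$. Averaging Lemma 5 over $x_J$ gives $P(F\ne F_1)\lesssim\sqrt\epsilon$.

*Step 2: the network.* We use the standard separator recursion [2]. Any vertex set $U$ of $G$ contains at most $d$ vertices whose removal leaves components with at most $|U\cap J|/2$ elements of $J$ each. For a connected $U$ that meets $J$, arrange these vertices in a path and hang the recursively constructed trees of the components below it. If $U$ misses $J$, arrange all of $U$ in a path.

Applied to the components of $G$, this gives a new forest $\mathcal T$. Every edge of $G$ joins an ancestor and a descendant in $\mathcal T$. All of $J$ lies in the top $d^*=O(d\log(2+|J|))=O(d^2)$ levels.

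Define $H$ as follows. Each variable has as parents its $\mathcal T$-ancestors in the top $d^*$ levels. A variable below these levels also keeps those of its $G$-parents that lie below them. Adjacent lower variables have the same top ancestors. So $H$ is decomposable, has width at most $d^*+d$, and contains every edge of $G$ up to direction.

*Step 3: the security.* Reveal variables along a downward path in $\mathcal T$. At each step, move to the child whose subtree has the largest $\sigma$, choosing among the roots at the start. These values depend only on variables already revealed. Break ties in a fixed way, and stop at a leaf.

At each time $t$, the unrevealed subtrees form a splitting. Let $\chi_t$ be its excess, and let $\eta_t$ be the conditional expectation of $(h-g)^2$. Then $\eta_t$ is a nonnegative martingale with mean at most $\epsilon$. Doob's inequality gives $P(\max_t\eta_t\ge s)\le\epsilon/s$, and hence $\mathbb E\sqrt{\max_t\eta_t}\le2\sqrt\epsilon$. With $\chi^*=\max_t\chi_t$, Lemma 5(a) gives $\mathbb E\min(\chi^*,1)\lesssim\sqrt\epsilon$.

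Each subtree that remains at the end was passed over for one with at least as large a value of $\sigma$. Its own value has not changed since, so it is at most $\chi^*$. The final total is therefore at most $2\chi^*$. Let $F_2$ be the more likely value of $F$ given everything revealed. By Lemma 5(b), $P(F\ne F_2)\lesssim\sqrt\epsilon$.

Finally, stop the same procedure after $d^*$ steps, or earlier at a leaf. Let $F'$ be the more likely value of $F_1$ given the values revealed by then. These values fix a clique of $H$, so $F'$ is a sum of indicators of clique events. It is therefore structure preserving for $H$.

Given these values, $F_2$ depends only on the subtree that would be entered next, if any. That subtree misses $J$, so $F_1$ and $F_2$ are conditionally independent. A guess independent of $F_1$ cannot beat its more likely value. Hence $P(F_1\ne F')\le P(F_1\ne F_2)\lesssim\sqrt\epsilon$, and $P(F\ne F')\lesssim\sqrt\epsilon$. □

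## 7 Future Work

Theorem 1 starts from conditional prices close to $1/2$, but not equal to it. How large is the gap in width when the initial prices are uniform and the graph may be changed? Theorem 4 bounds it by a square, and we do not know a superlinear example. The network in Theorem 4 depends on the security. Is there one network of width polynomial in $d$ that serves all accurately updatable securities at once? Finally, it would be useful to find betting languages of practical interest that have the local evidence required by Lemma 3.

## References

[1] I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[2] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms* 18, 1995.

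[3] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[4] Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman. Complexity of combinatorial market makers. *EC*, 2008.

[5] Y. Chen, S. Goel, and D. M. Pennock. Pricing combinatorial markets for tournaments. *STOC*, 2008.

[6] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[7] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29, 2002.

[8] R. Hanson. Combinatorial information market design. *Information Systems Frontiers* 5, 2003.

[9] J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk. On some extensions of the FKN theorem. *Theory of Computing* 11, 2015.

[10] N. Keller and O. Klein. A structure theorem for almost low-degree functions on the slice. arXiv:1901.08839, 2019.

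[11] G. Kindler and S. Safra. Noise-resistant Boolean functions are juntas. Manuscript, 2002.

[12] K. B. Laskey, W. Sun, R. Hanson, C. Twardy, S. Matsumoto, and B. Goldfedder. Graphical model market maker for combinatorial prediction markets. *Journal of Artificial Intelligence Research* 63, 2018.

[13] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[14] D. M. Pennock and L. Xia. Price updating in combinatorial prediction markets with Bayesian networks. *UAI*, 2011. arXiv:1202.3756.

[15] A. Rubinstein and M. Safra. Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. arXiv:1512.09045, 2015.

[16] W. Sun, R. Hanson, K. B. Laskey, and C. Twardy. Probability and asset updating using Bayesian networks for combinatorial prediction markets. *UAI*, 2012.
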